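# Optimal Convergence Rate of Randomized Stochastic Approximation in Noise without Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**—A strongly convex mean-risk functional of $r$ variables and Hölder smoothness $\gamma\ge2$ is minimized from $n$ noisy values of its random realizations. The realizations have Lipschitz gradients and are bounded near a known bounded set containing the minimum point. The additive noise is independent of the current realization and trial perturbation. If its second moment is bounded, the optimal mean-square error is known to have the order $(r^2/n)^{(\gamma-1)/\gamma}$. We require instead that, with high probability, a fixed positive fraction of the noise values in every long time interval lie below a known level. The other values are unrestricted. The same order is then attained if the realizations are as smooth as the functional, in particular if $\gamma=2$. In general, the bound involves the second moment of the noise truncated at the level $\ln N/\ln\ln N$, where $N=n/r^2$. For $\gamma>2$, large $N$, and nondegenerate class constants, a matching lower bound is proved.

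## 1. INTRODUCTION

Suppose that the minimum point of a smooth function $f$ is sought and that an experiment at the point $x_n$ returns $y_n=f(x_n)+v_n$. The finite-difference procedure of Kiefer and Wolfowitz [1] relies on the errors $v_n$ averaging out by themselves. Randomization removes this requirement. Let $x_n=\theta+\beta\Delta_n$, where the trial perturbation $\Delta_n$ is independent of $v_n$, and let the kernel $K(\Delta_n)$ have zero mean. Then integrable noise contributes nothing to the expectation of the statistic

$$\beta^{-1}K(\Delta_n)\,y_n, \tag{1}$$

and for a suitable kernel this expectation is close to $\nabla f(\theta)$.

Algorithms of this kind were introduced by Granichin [2], Polyak and Tsybakov [3, 4], and Spall [5]. For strongly convex functions of smoothness $\gamma$, the optimal order $n^{-(\gamma-1)/\gamma}$ of the mean-square error was found in [3]. Our starting point is Theorem 1 of Granichin [6]. It gives this order for the mean-risk functional $f(x)=\mathrm E F(w,x)$ and the measurements $y_n=F(w_n,x_n)+v_n$, where the noise may be biased and dependent but has a bounded second moment.

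The dependence on the dimension $r$ was settled later. Using the spherical perturbation of Bach and Perchet [7], Akhavan, Chzhen, Pontil, and Tsybakov [8] obtained the order $(r^2/n)^{(\gamma-1)/\gamma}$. Zhang et al. [9] and Loginov et al. [10] recently proved matching lower bounds. These upper bounds still require a bounded second moment of the noise, because that moment enters the variance of (1).

Weaker conditions have been studied in neighboring problems. For nonsmooth gradient-free optimization, clipping handles noise with a moment of order between one and two, at the cost of a worse exponent [11], and medians handle symmetric noise [12]. In linear regression it suffices that a positive fraction of the errors be bounded, provided that they are independent of the design [13]. Diakonikolas, Karmalkar, Park, and Tzamos [14] carried this "oblivious" noise over to optimization with observed gradients. Their location estimation step is the closest to the problem solved below. It allows any random component of finite variance, and its sample bound is exponential in the reciprocal of the accuracy.

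For a mean-risk functional one cannot simply pass $y_n$ through a fixed bounded function, since this moves the minimum point (Section 5). We work with the exponentials $e^{\mathrm ity_n}$ instead. The noise enters the averages of $K(\Delta_n)e^{\mathrm ity_n}$ and of $e^{\mathrm ity_n}$ through the same factor. We cancel this factor and recover the gradient by extrapolating to $t=0$. This allows the second moment in [6] to be replaced by the boundedness of an arbitrarily small fixed fraction of the noise values, provided that the constants of the problem and a bounded set containing the minimum point are known. The loss is at most logarithmic, and we find its exact order.

Several ingredients are borrowed. The perturbation and the method of bounding its bias come from [7, 8]. Cancellation of an unknown characteristic function goes back to Kotlarski [15]. Cross-multiplied criteria with polynomials of degree about $\ln n/\ln\ln n$ are used in deconvolution [16, 17], and the linearized rational fit is Levy's [18]. The telescoping sum in Algorithm II follows the multilevel Monte Carlo method [19]. The summation over scales in Lemma 3 is modeled on Benedicks' criterion [20]. The lower bound combines the localized hypercube of [9] with moment matching, which is familiar from the estimation of functionals [21].

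## 2. FORMULATION OF THE PROBLEM AND ASSUMPTIONS

At each instant $n=1,2,\ldots$ the experimenter selects $x_n\in\mathbb R^r$ and observes

$$y_n=F(w_n,x_n)+v_n .$$

The variables $w_n$ are unobserved and have a common unknown distribution. The aim is to estimate the minimum point $\theta^*$ of $f(x)=\mathrm EF(w,x)$ over $\mathbb R^r$. Norms are Euclidean, and gradients are taken with respect to $x$. We fix $\gamma\ge2$ and put $\ell=\lceil\gamma\rceil-1$.

(**A.1**) For some $\mu>0$ and all $x$, we have $(x-\theta^*,\nabla f(x))\ge\mu\|x-\theta^*\|^2$.

(**A.2**) For every $w$, the gradient of $F(w,\cdot)$ is Lipschitz with a constant $A>\mu$.

(**A.3**) The function $f$ belongs to $C^\ell$, and its Taylor polynomial $\mathcal T_\theta$ of degree $\ell$ at any point $\theta$ satisfies $|f(x)-\mathcal T_\theta(x)|\le M\|x-\theta\|^\gamma$ for all $x$. Here $M>0$, and $M=A/2$ if $\gamma=2$.

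(**A.4**) The point $\theta^*$ lies in a known closed convex set $\Theta$ of diameter at most $d$. For all $w$ and all $x$ within distance one of $\Theta$, we have $|F(w,x)|\le B$ and $\|\nabla F(w,x)\|\le B$.

The first three conditions are those of Theorem 1 in [6]. The hypotheses of that theorem also imply the bounds in (A.4) for suitable $\Theta$ and $B$.

The conditions on the noise involve constants $\sigma>0$, $C_0>0$, and $0<q<1$.

(**B.1**) Let $\mathcal F_{n-1}$ be generated by $v_1,\ldots,v_n$, by $w_1,\ldots,w_{n-1}$, and by the random numbers that the algorithm has drawn before the instant $n$. The variable $w_n$, the random numbers drawn at the instant $n$, and $\mathcal F_{n-1}$ are mutually independent.

(**B.2**) For every set $I$ of $m$ consecutive instants,
$$\mathrm P\big\{\#\{n\in I:\ |v_n|\le\sigma\}<qm\big\}\le C_0/m .$$

(**B.3**) For all $n$ and all $x\ge1$, we have $\mathrm E\min\{v_n^2/\sigma^2,\,x^2\}\le V(x)$. Here $V$ is a given nondecreasing function such that $V(1)=1$ and $V(x)/x^2$ is nonincreasing.

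Condition (B.1) lets the noise depend on the past in any way. Condition (B.2) holds for any deterministic sequence in which every sufficiently long interval contains a fraction $q$ of values from $[-\sigma,\sigma]$. By the Chebyshev inequality, it also holds if $\mathrm P\{|v_n|\le\sigma\mid v_1,\ldots,v_{n-1}\}\ge q'>q$. In particular, every independent identically distributed sequence satisfies it for some $\sigma$.

Condition (B.3) records whatever is known about the tails. For $V(x)=x^2$ it imposes no restriction. For $V\equiv1$ it is the condition $\mathrm Ev_n^2\le\sigma^2$ of [6]. In all cases $1\le V(x)\le x^2$, and $V(ax)\le a^2V(x)$ for $a\ge1$.

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\gamma,\mu,A,M,B,d,\sigma,q,C_0$, and not on $r$ or $n$.

## 3. TRIAL PERTURBATION AND THE ALGORITHMS

Let $u_n$ be uniform on $[-1,1]$ and let $\zeta_n$ be uniform on the unit sphere of $\mathbb R^r$, all these variables being independent. Denote the Legendre polynomials by $\mathsf L_\nu$ and put

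$$\Delta_n=u_n\zeta_n,\qquad K_n=rK_0(u_n)\zeta_n,\qquad K_0(u)=\sum_{\nu=0}^{\ell}(2\nu+1)\mathsf L_\nu'(0)\mathsf L_\nu(u).$$

By orthogonality,

$$\mathrm E\{uK_0(u)\}=1,\qquad \mathrm E\{u^\nu K_0(u)\}=0,\quad \nu=0,2,\ldots,\ell. \tag{2}$$

We also use the constants

$$H=B\max_{|u|\le1}|K_0(u)|,\qquad T=\frac1{4(B+\sigma)},\qquad \alpha=\frac{\mu}{A^2},\qquad \varkappa=1-\frac{\mu^2}{2A^2}.$$

Time is divided into consecutive blocks $s=1,2,\ldots$ of lengths $m_s=\lceil r^2N_s\rceil$, where $N_s=\varkappa^{-s}$. Starting from any $\theta_0\in\Theta$, both algorithms make one step per block:

$$\theta_s=\mathcal P_\Theta(\theta_{s-1}-\alpha\widehat g_s). \tag{3}$$

Here $\mathcal P_\Theta$ is the projection on $\Theta$. The estimate $\widehat\theta_n$ after $n$ measurements is the last point $\theta_s$ computed.

To define $\widehat g=\widehat g_s$, fix a block $I$ and write $\theta=\theta_{s-1}$, $N=N_s$, and $m=m_s$. Each algorithm specifies integers $k$ and $J$ and an amplitude $\beta\le4^{-J}$. Put $\beta_j=4^j\beta$, $\pi_j=2^{-j-1}$ for $j<J$, and $\pi_J=2^{-J}$. At each instant $n\in I$, draw independently a level $j_n\in\{0,\ldots,J\}$ with the probabilities $\pi_j$, and measure at $x_n=\theta+\beta_{j_n}\Delta_n$. Then form

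$$\widehat\varphi(t)=\frac1m\sum_{n\in I}e^{\mathrm ity_n},\qquad 
\widehat z_j(t)=\frac1{m\pi_j\beta_j}\sum_{n\in I:\,j_n=j}K_n\frac{e^{\mathrm ity_n}-1}{\mathrm it}.$$

At $t=0$ the last fraction is understood as $y_n$, which gives back the statistic (1). Residuals are measured by

$$[Z]_\tau^2=\frac\tau k\int_{\tau/k\le|t|\le\tau}\|Z(t)\|^2\frac{dt}{t^2}.$$

The total weight in this integral is less than two. The fitted polynomials are

$$P(t)=\sum_{\nu=0}^k a_\nu\frac{(\mathrm it)^\nu}{\nu!},\qquad Q(t)=1+\sum_{\nu=1}^k b_\nu\frac{(\mathrm it)^\nu}{\nu!},\qquad a_\nu\in\mathbb R^r,\quad b_\nu\in\mathbb R .$$

Let $\Omega$ be the observable event that $|y_n|\le B+\sigma$ for at least $qm$ instants of the block.

**Algorithm I.** Let $k=k(N)$ be the least integer such that $k\ge32/q$ and $k!\ge N$. Take $J=0$ and $\beta=\min\{1,(V(k)/N)^{1/(2\gamma)}\}$. On $\Omega$, put $\widehat g=\widehat P(0)$, where $(\widehat P,\widehat Q)$ minimizes

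$$[\widehat z_0Q-\widehat\varphi P]_T\quad\text{subject to}\quad\|a_\nu\|\le HB^\nu,\quad |b_\nu|\le B^\nu. \tag{4}$$

Outside $\Omega$, put $\widehat g=\widehat z_0(0)$.

**Algorithm II.** Take $k=\lceil\max\{32/q,2\gamma\}\rceil$ and $\beta=N^{-1/(2\gamma)}$. Let $J$ be the largest integer with $4^J\beta\le1$, and put $T_j=2^{-j}T$ and $\widehat z_{J+1}=0$. Then

$$\widehat g=\sum_{j=0}^J\widehat P_j(0),\qquad\text{where }\widehat P_j\text{ minimizes }[\widehat z_j-\widehat z_{j+1}-\widehat\varphi P]_{T_j}. \tag{5}$$

Problems (4) and (5) are finite-dimensional convex least-squares problems. If the minimizer is not unique, we take the one with the shortest coefficient vector.

## 4. CONVERGENCE RATE

For $N\ge16$, put $L(N)=\ln N/\ln\ln N$.

**Theorem 1.** *Let (A.1)–(A.4) and (B.1)–(B.3) hold. Then, for all $r\ge1$ and $n\ge16r^2$, the estimates of Algorithm I satisfy*

$$\mathrm E\|\widehat\theta_n-\theta^*\|^2\le C\left(\frac{r^2}{n}\,V\big(L(n/r^2)\big)\right)^{\frac{\gamma-1}{\gamma}}. \tag{6}$$

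*If $V\equiv1$, condition (B.2) may be omitted.*

**Theorem 2.** *Let (A.1)–(A.4), (B.1), and (B.2) hold, and let every realization $F(w,\cdot)$ satisfy (A.3). Then, for all $r\ge1$ and $n\ge16r^2$, the estimates of Algorithm II satisfy*

$$\mathrm E\|\widehat\theta_n-\theta^*\|^2\le C\,(r^2/n)^{\frac{\gamma-1}{\gamma}}. \tag{7}$$

The additional condition of Theorem 2 holds automatically if $F(w,x)=f(x)$ or if $\gamma=2$. In these cases, the order that is optimal for Gaussian noise is attained without any moment, centering, or symmetry of the noise, even when most measurements are outliers.

**Theorem 3.** *Let $\Theta$ be the unit ball, $A\ge3\mu$, $B\ge6\mu$, and $\gamma>2$. There is a constant $N^*$, independent of $r$ and $n$, with the following property. For $n\ge N^*r^2$ there exists independent identically distributed noise with a symmetric density, satisfying (B.1)–(B.3), such that every sequential randomized algorithm with $n$ measurements obeys*

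$$\sup\mathrm E\|\widehat\theta_n-\theta^*\|^2\ge c\left(\frac{r^2}{n}\,V\big(L(n/r^2)\big)\right)^{\frac{\gamma-1}{\gamma}}. \tag{8}$$

*The supremum is taken over the problems satisfying (A.1)–(A.4). The algorithm may know the noise density and may measure anywhere in $\mathbb R^r$. If $V\equiv1$, the assertion holds for all $\gamma\ge2$, even when the supremum is restricted to the problems of Theorem 2.*

The theorems are proved in the Appendix. The case $V\equiv1$ of Theorems 1 and 3 gives the known order [6, 8–10] and is included for completeness. For $\gamma>2$, under the conditions of Theorem 3, the minimax error over the class (B.1)–(B.3) has the following orders, where $N=n/r^2$.

| $V(x)$ | A sufficient condition for (B.3) | Minimax order |
|---|---|---|
| $1$ | $\mathrm Ev_n^2\le\sigma^2$ | $N^{-(\gamma-1)/\gamma}$ |
| $1+2\ln x$ | $\mathrm P\{\lvert v_n\rvert>\sigma x\}\le x^{-2}$ | $(\ln\ln N/N)^{(\gamma-1)/\gamma}$ |
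| $x^{2-\lambda}$, $0<\lambda<2$ | $\mathrm E\lvert v_n\rvert^\lambda\le\sigma^\lambda$ | $(L(N)^{2-\lambda}/N)^{(\gamma-1)/\gamma}$ |
| $x^2$ | none needed | $(L(N)^2/N)^{(\gamma-1)/\gamma}$ |

Thus, on the whole class of mean-risk functionals with $\gamma>2$, the order obtained in [6] is attainable if and only if $V$ is bounded. The power of $n$ is the same for every $V$.

The algorithms use the set $\Theta$ and the constants of the assumptions, whereas [6] also admits expanding sets or no projection. Optimality refers to the dependence on $n$ and $r$. The dependence of $C$ on $q$ and $A/\mu$ has not been optimized. The density in Theorem 3 depends on $n/r^2$. Errors that react to the current perturbation, such as the systematic and adversarial errors of [10], are excluded by (B.1).

## 5. EXAMPLE

Let $r=1$ and $\Theta=[-1,1]$, let $w=\pm1$ with equal probabilities, and put $F(w,x)=x^2+w(1+x)$. Then $f(x)=x^2$ and $\theta^*=0$. Let $v_n$ equal a constant $v$ when $n$ is a multiple of $100$, and let $v_n=e^n$ otherwise.

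Consider the one-measurement algorithm of [6] with the kernel $K_0$. Its step is proportional to $n^{-1+1/(2\gamma)}K_ny_n$. At the instants not divisible by $100$, this step exceeds the length of $\Theta$ with probability tending to one, so the estimate lands at $\pm1$.

Now replace $y_n$ by $\psi(y_n)$, where $\psi$ is bounded, nondecreasing, nonconstant, and continuously differentiable. The usable measurements then refer to the function $\mathrm E\psi(F(w,x)+v)$, whose derivative at $x=0$ is

$$\tfrac12\big(\psi'(v+1)-\psi'(v-1)\big).$$

A nonzero integrable function $\psi'$ is not periodic. Hence, for some $v$, the point $\theta^*$ is not even stationary for the transformed problem.

On the other hand, (B.2) holds with $\sigma=1+|v|$, $q=1/200$, and $C_0=100$, and both realizations are quadratic. By Theorem 2, for any fixed $\gamma\ge2$ Algorithm II has the mean-square error $\mathcal O(n^{-(\gamma-1)/\gamma})$.

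## 6. CONCLUSIONS

For the problems considered, independence of the trial perturbation from the noise compensates for the absence of moments as well as for bias. A positive fraction of bounded errors preserves the optimal powers of $n$ and $r$. A logarithmic loss arises only when the realizations are allowed to be less smooth than their mean, and Theorems 1 and 3 give its exact order. Two questions are left open: the optimal dependence on $q$, and whether the same rates can be attained without knowing $\sigma$, $q$, and $V$.

## APPENDIX

We fix a block and keep the notation of Section 3. Let $U$ be uniform in the unit ball and independent of all other variables. For $\phi\in C^1$ and real $s$, the divergence theorem gives $\mathrm E\{r\zeta\phi(\theta+s\zeta)\}=s\,\mathrm E\nabla\phi(\theta+sU)$. Therefore, for any amplitude $\beta>0$,

$$\beta^{-1}\mathrm E\{rK_0(u)\zeta\,\phi(\theta+\beta u\zeta)\}=\mathrm E\{uK_0(u)\nabla\phi(\theta+\beta uU)\}. \tag{9}$$

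With $\theta$ held fixed, define

$$D(t)=\sum_{j=0}^J\pi_j\mathrm Ee^{\mathrm itF(w,\theta+\beta_ju\zeta)},\qquad 
G_j(t)=\mathrm E\big\{uK_0(u)\nabla F(w,\theta+\beta_juU)\,e^{\mathrm itF(w,\theta+\beta_juU)}\big\},$$

and put $\Gamma_j=G_j/D$. In the complex disc $|t|\le2T$ we have $|D|\ge2-e^{1/2}>1/3$ and $\|G_j\|\le2H$. Hence $\Gamma_j$ is analytic there, and $\|\Gamma_j\|\le6H$. All these functions are power series in $\mathrm it$ with real coefficients.

**Lemma 1.** *For real $t$, the error $\varepsilon_j(t)=\widehat z_j(t)-\widehat\varphi(t)\Gamma_j(t)$, $|t|\le T$, satisfies*

$$\mathrm E\|\varepsilon_j(t)\|^2\le\frac{C}{N\pi_j\beta_j^2}\Big(1+\sup_n\mathrm E\min\{v_n^2,t^{-2}\}\Big).$$

**Proof.** We may assume that the right-hand side is finite. The vector $m\varepsilon_j(t)$ is the sum over $n\in I$ of

$$\frac{\mathbf 1\{j_n=j\}}{\pi_j\beta_j}K_n\frac{e^{\mathrm ity_n}-1}{\mathrm it}-e^{\mathrm ity_n}\Gamma_j(t).$$

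By (B.1) and (9), the conditional expectation of this term given $\mathcal F_{n-1}$ is $e^{\mathrm itv_n}(G_j(t)-D(t)\Gamma_j(t))=0$. The term is $\mathcal F_n$-measurable, so different terms are orthogonal. Moreover, $\|K_n\|\le Cr$, the level $j_n$ is independent of $v_n$, and

$$|(e^{\mathrm ity_n}-1)/t|\le B+2\min\{|v_n|,|t|^{-1}\}.$$

The second moment of the term is therefore at most $Cr^2\pi_j^{-1}\beta_j^{-2}(1+\mathrm E\min\{v_n^2,t^{-2}\})$. It remains to use $m\ge r^2N$. ∎

**Lemma 2.** *Let $\phi$ satisfy (A.3), and let $|\phi|\le B$ and $\|\nabla\phi\|\le B$ in the unit ball centered at $\theta$. Put $\Phi=e^{\mathrm it\phi}\nabla\phi$, where $t$ is complex and $|t|\le2T$. Then, for $0<\beta\le1$,*

$$\|\mathrm E\{uK_0(u)\Phi(\theta+\beta uU)\}-\Phi(\theta)\|\le C\beta^{\gamma-1}.$$

**Proof.** Let $\mathcal T$ denote the Taylor polynomials of $\phi$, and put $\varrho=\|x-\theta\|$. In the ball of radius $\varrho$ centered at $x$, we have $|\mathcal T_x-\mathcal T_\theta|\le(1+2^\gamma)M\varrho^\gamma$. The Markov inequality for polynomials, applied on the lines through $x$, gives $\|\nabla\phi(x)-\nabla\mathcal T_\theta(x)\|\le C\varrho^{\gamma-1}$.

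Thus, at the points $\theta+sU$ with $|s|\le1$, the function $\Phi$ differs from $e^{\mathrm it\mathcal T_\theta}\nabla\mathcal T_\theta$ by at most $C|s|^{\gamma-1}$. On this segment, $\mathcal T_\theta$ and $\nabla\mathcal T_\theta$ are polynomials in $s$ of degree at most $\ell$ and are bounded by $C$. Their derivatives in $s$ are then also bounded by $C$.

Since $\ell\ge\gamma-1$, the Taylor formula shows that $\Phi(\theta+sU)$ is within $C|s|^{\gamma-1}$ of a polynomial in $s$ of degree at most $\ell-1$ with the constant term $\Phi(\theta)$. Put $s=\beta u$ and apply (2). ∎

Taking $\phi=f$ and $t=0$, we obtain

$$\|\Gamma_0(0)-\nabla f(\theta)\|\le C\beta^{\gamma-1}. \tag{10}$$

When most measurements are outliers, $\widehat\varphi$ can be negligibly small on whole intervals, so we cannot divide by it. The next lemma replaces the division. Its constant does not depend on the degree.

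**Lemma 3.** *Let $\varphi(t)=\mathrm Ee^{\mathrm itY}$, where $\mathrm P\{|Y|\le1/\tau\}\ge q$, and let $k\ge32/q$. Every polynomial $W$ of degree at most $2k$ with coefficients in $\mathbb C^r$ satisfies $\|W(0)\|\le C[\varphi W]_\tau$, where $C$ depends only on $q$.*

**Proof.** By rescaling and summing over the coordinates, we may take $\tau=1$ and $r=1$. By homogeneity, it suffices to show that $[\varphi W]_1\le1$ implies $|W(0)|\le C$.

*Step 1: sets on which $W$ is moderate.* For $\varrho,h>0$, put

$$\eta(\varrho,h)=\mathrm E\big\{\min\{1,4(hY)^{-2}\}\,\mathbf 1\{|Y|>1/\varrho\}\big\}.$$

Let $16/(qk)\le h\le\varrho\le1/2$ and $x\in[-\varrho,\varrho]$. Suppose that either $x=0$ or $\eta(\varrho,h)\le q/4$. With $\operatorname{sinc}y=(\sin y)/y$, we have

$$\frac1h\int_{x-h}^{x+h}\Big(1-\frac{|t-x|}h\Big)\operatorname{Re}\varphi(t)\,dt=\mathrm E\{\cos(xY)\operatorname{sinc}^2(hY/2)\}\ge\frac q2 .$$

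Indeed, the expression under the expectation exceeds $3/4$ for $|Y|\le1$ and is nonnegative for $|Y|\le1/\varrho$. The remaining values of $Y$ contribute at least $-q/4$.

The weight in the integral has mass one and is at most $1/h$. Hence $|\varphi|\ge q/4$ on a subset of $[x-h,x+h]$ of measure at least $qh/4$. After removing $(-1/k,1/k)$, a set of measure at least $qh/8$ remains. On it $1/k\le|t|\le2\varrho\le1$, so the integral of $|W|^2$ over it is at most $b^2/k$, where $b=8k\varrho/q\ge1$. Since $1/k\le qh/16$, the Chebyshev inequality shows that

$$S=\{t\in[x-h,x+h]:\ |W(t)|\le b\}$$

has measure at least $qh/16$.

*Step 2: a two-constants estimate.* Put $\psi=\ln^+(|W|/b)$. Under the conditions of Step 1,

$$\max_{|z-x|\le2h}\psi(z)\le\vartheta\max_{|z-x|\le4h}\psi(z),\qquad\vartheta=\vartheta(q)\in(0,1). \tag{11}$$

To prove this, change the variable so that $x=0$ and $h=1$. Consider the Green potential

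$$\Pi(z)=\int_S\ln\left|\frac{16-tz}{4(z-t)}\right|dt,\qquad|z|\le4 .$$

It is continuous, harmonic outside $S$, and zero for $|z|=4$. It lies between zero and an absolute constant $C_1$, and it is at least $(q/16)\ln(7/6)$ for $|z|\le2$. The inequality $\psi\le(1-\Pi/C_1)\max_{|z|\le4}\psi$ holds on $S$ and on the circle $|z|=4$. Since $\psi$ is subharmonic, it holds in the whole disc, and (11) follows.

*Step 3: dyadic scales.* For integer $\nu$, let $\Lambda_\nu$ and $\lambda_\nu$ be the maxima of $\ln^+|W|$ on the disc $|z|\le2^{-\nu}$ and on the segment $[-2^{-\nu},2^{-\nu}]$, respectively. The bound on the degree gives $\Lambda_{\nu-1}\le\Lambda_\nu+2k\ln2$. Inequality (11) with $x=0$ and $h=\varrho=1/2$ gives $\Lambda_0\le\ln(4k/q)+\vartheta\Lambda_{-1}$. Consequently,

$$\lambda_\nu\le\Lambda_\nu\le Ck(1+|\nu|),\qquad\nu\le0. \tag{12}$$

Let $j^*\ge1$ be the integer such that $qk/32<2^{j^*}\le qk/16$. For $1\le\nu\le j^*$, let $a_\nu$ be the number of integers $a\in[0,j^*-\nu]$ for which $\eta(2^{-\nu},2^{-\nu-a})\le q/4$. By monotonicity, these integers are $0,\ldots,a_\nu-1$. For each $|x|\le\varrho=2^{-\nu}$, apply (11) successively with the corresponding values $h=2^{-\nu-a}$. The largest disc lies in $|z|\le5\varrho$, and $b\le C2^{j^*-\nu}$. Therefore

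$$\lambda_\nu\le C(1+j^*-\nu)+\vartheta^{a_\nu}\Lambda_{\nu-3},\qquad1\le\nu\le j^*. \tag{13}$$

For $a_\nu=0$ this inequality is trivial.

Only a few scales can have a small $a_\nu$. Indeed, for every integer $a\ge0$,

$$\sum_\nu\eta(2^{-\nu},2^{-\nu-a})=\mathrm E\sum_{\nu:\,2^\nu<|Y|}\min\{1,4^{\nu+a+1}Y^{-2}\}\le\sum_{s\ge0}\min\{1,4^{a+1-s}\}\le a+3 .$$

If $a_\nu=a$, then either $\nu=j^*+1-a$ or $\eta(2^{-\nu},2^{-\nu-a})>q/4$. Hence

$$\sum_{\nu=1}^{j^*}\vartheta^{a_\nu}\le\sum_{a\ge0}\vartheta^a\big(1+4(a+3)/q\big)\le C. \tag{14}$$

*Step 4: summation.* For nonreal $z$, the polynomial $W$ satisfies the Poisson inequality

$$\ln^+|W(z)|\le\frac1\pi\int_{\mathbb R}\frac{|\operatorname{Im}z|}{|z-t|^2}\ln^+|W(t)|\,dt .$$

Let $|z|\le2^{-j}$. The segment $|t|\le2^{1-j}$ contributes at most $\lambda_{j-1}$. For $\nu\le j-2$, we have $|z-t|\ge|t|/2$ on the set $2^{-\nu-1}<|t|\le2^{-\nu}$, so this set contributes at most $C2^{\nu-j}\lambda_\nu$. Thus the numbers $X_j=2^j\Lambda_j$ satisfy $X_j\le C\sum_{\nu<j}2^\nu\lambda_\nu$.

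Since $\sum_{\nu=1}^{j^*}2^\nu(1+j^*-\nu)\le Ck$, inequalities (12) and (13) give

$$X_j\le Z_j:=Ck+C\sum_{1\le\nu<j}\vartheta^{a_\nu}X_{\nu-3},\qquad1\le j\le j^* .$$

By (12), we may take $C$ so large that also $X_\nu\le Z_1$ for $\nu\le0$. The sequence $Z_j$ is nondecreasing, so $X_{j-3}\le Z_j$ and $Z_{j+1}\le(1+C\vartheta^{a_j})Z_j$. By (14), $X_{j^*}\le Ck$. Hence $\ln^+|W(0)|\le2^{-j^*}X_{j^*}\le C$. ∎

On the event $\Omega$, Lemma 3 applies to $\widehat\varphi$ for every $\tau\le T$, with $Y$ distributed according to the empirical law of the block. Under (B.2), we have $\mathrm P(\Omega^c)\le C_0/N$.

**Proof of Theorem 1.** Put $\delta(N)=(V(k(N))/N)^{(\gamma-1)/(2\gamma)}$. For $N\ge1$, the function $\sqrt N\,\delta(N)$ is nondecreasing and is at least one. We first show that in each block

$$\mathrm E\min\{1,\|\widehat g-\nabla f(\theta)\|^2\}\le C\delta(N)^2. \tag{15}$$

If $V(k)>N$, this is trivial. We therefore assume that $\beta^{2\gamma}=V(k)/N$.

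Let $P_*$ and $Q_*$ be the Taylor polynomials of degree $k$ of $G_0$ and $D$. By (A.4), they satisfy the constraints in (4). Since $k!\ge N$, we have $\|G_0-P_*\|\le H/N$ and $|D-Q_*|\le1/N$ on $[-T,T]$. On the same segment, every admissible pair satisfies $\|P\|\le2H$ and $|Q|\le2$, and

$$\widehat z_0Q-\widehat\varphi P=\frac{\widehat\varphi}{D}(P_*Q-Q_*P)+\varepsilon_0Q+\frac{\widehat\varphi}{D}\big((G_0-P_*)Q-(D-Q_*)P\big).$$

The sum of the last two terms has the norm $[\,\cdot\,]_T$ at most $\mathcal E=2[\varepsilon_0]_T+C/N$. For $(P,Q)=(P_*,Q_*)$ the first term vanishes, so the minimum in (4) is at most $\mathcal E$. Since $|D|\le1$ on the real line, the polynomial $W=P_*\widehat Q-Q_*\widehat P$ satisfies $[\widehat\varphi W]_T\le2\mathcal E$. Its degree is at most $2k$, and $W(0)=\Gamma_0(0)-\widehat P(0)$. Lemma 3 gives

$$\|\widehat g-\Gamma_0(0)\|\le C\mathcal E\quad\text{on }\Omega .$$

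For $|t|\ge T/k$, condition (B.3) yields $\mathrm E\min\{v_n^2,t^{-2}\}\le\sigma^2V(k/(\sigma T))\le CV(k)$. By Lemma 1 and (10),

$$\mathrm E\{\|\widehat g-\nabla f(\theta)\|^2\mathbf 1_\Omega\}\le C\Big(\beta^{2\gamma-2}+\frac{V(k)}{N\beta^2}+\frac1{N^2}\Big)\le C\delta(N)^2 .$$

Under (B.2), the complement of $\Omega$ contributes at most $C_0/N\le C_0\delta(N)^2$ to (15). If $V\equiv1$, we can argue without (B.2). Outside $\Omega$ we have $\widehat g=\Gamma_0(0)+\varepsilon_0(0)$, and Lemma 1 at $t=0$ together with (10) gives the same bound. This proves (15).

By (A.1), (A.2), and $\nabla f(\theta^*)=0$,

$$\|\theta-\alpha\nabla f(\theta)-\theta^*\|^2\le(1-\mu^2/A^2)\|\theta-\theta^*\|^2\le\varkappa^2\|\theta-\theta^*\|^2 .$$

The projection is nonexpansive and $\Theta$ has diameter at most $d$. Hence (3) implies

$$\|\theta_s-\theta^*\|\le\varkappa\|\theta_{s-1}-\theta^*\|+\min\{d,\alpha\|\widehat g_s-\nabla f(\theta_{s-1})\|\}.$$

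For $\nu\le s$ we have $\delta(N_\nu)\le\varkappa^{-(s-\nu)/2}\delta(N_s)$, and also $\varkappa^s=1/N_s\le\delta(N_s)$. The Minkowski inequality and (15) now give

$$\big(\mathrm E\|\theta_s-\theta^*\|^2\big)^{1/2}\le\varkappa^sd+C\sum_{\nu=1}^s\varkappa^{s-\nu}\delta(N_\nu)\le C\delta(N_s).$$

If exactly $s$ blocks are complete after $n$ measurements, then $cn/r^2\le N_s\le n/r^2$, and so $\delta(N_s)\le C\delta(n/r^2)$. Finally, the Stirling formula gives $k(N)\le CL(N)$ for $N\ge16$. Thus $V(k(N))\le CV(L(N))$, and (6) follows. ∎

**Proof of Theorem 2.** Put $\Gamma_{J+1}=\varepsilon_{J+1}=0$. In the disc $|t|\le2T$,

$$\|\Gamma_j(t)-\Gamma_{j+1}(t)\|\le C\beta_j^{\gamma-1},\qquad 0\le j\le J .$$

For $j<J$, this follows from Lemma 2 applied to each $F(w,\cdot)$, because all the $\Gamma_j$ have the same denominator. For $j=J$, it follows from $\beta_J>1/4$.

Let $P_j$ be the Taylor polynomial of degree $k$ of $\Gamma_j-\Gamma_{j+1}$. By the Cauchy estimates and the inequality $k\ge2\gamma$, its remainder for $|t|\le T_j$ is at most $C\beta_j^{\gamma-1}2^{-jk}\le C4^{-j}\beta^{\gamma-1}$. On $\Omega$, Lemma 3 and the minimizing property of $\widehat P_j$ give

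$$\begin{aligned}\|\widehat P_j(0)-P_j(0)\|&\le C[\widehat\varphi(\widehat P_j-P_j)]_{T_j}\le2C[\widehat z_j-\widehat z_{j+1}-\widehat\varphi P_j]_{T_j}\\&\le C\big([\varepsilon_j]_{T_j}+[\varepsilon_{j+1}]_{T_j}+4^{-j}\beta^{\gamma-1}\big).\end{aligned}$$

Here $k$ is a constant, so $t^{-2}\le C4^j$ in the domain of integration. By Lemma 1,

$$\mathrm E[\varepsilon_j]_{T_j}^2+\mathrm E[\varepsilon_{j+1}]_{T_j}^2\le\frac{C4^j}{N2^{-j}16^j\beta^2}=C2^{-j}\beta^{2\gamma-2}.$$

We have $\sum_jP_j(0)=\Gamma_0(0)$. Summing over $j$ by the Minkowski inequality and using (10), we obtain

$$\mathrm E\{\|\widehat g-\nabla f(\theta)\|^2\mathbf 1_\Omega\}\le C\beta^{2\gamma-2}.$$

Together with (B.2), this gives (15) with $\delta(N)=N^{-(\gamma-1)/(2\gamma)}$. The analysis of recursion (3) in the preceding proof then yields (7). ∎

**Proof of Theorem 3.** Dividing the measurements by $\mu$, we may assume that $\mu=1$. Put $N=n/r^2$. Let first $\gamma>2$. The number $R\ge1$ will be chosen in Step 3, and the constants below do not depend on it.

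*Step 1: the noise.* Let $p_*$ be the symmetric probability density proportional to

$$\operatorname{sinc}^4(y-\pi/2)+\operatorname{sinc}^4y+\operatorname{sinc}^4(y+\pi/2).$$

Since $\sin^4y+\cos^4y\ge1/2$, we have $p_*(y)\ge c(1+|y|)^{-4}$. For complex $z$, we have $|p_*(z)|\le Ce^{4|\operatorname{Im}z|}(1+|z|)^{-4}$. The Cauchy estimate on a circle of radius $\nu$ gives $|p_*^{(\nu)}|\le C^\nu p_*$ on the real line for all $\nu\ge1$.

For a small constant $a\in(0,1/2]$, let the noise have the density

$$p(y)=\frac{1-\epsilon}{a}\,p_*\Big(\frac ya\Big)+\frac{\epsilon}{aR}\,p_*\Big(\frac y{aR}\Big),\qquad\epsilon=\frac{aV(R)}{R^2}\le a .$$

If $a^2\int y^2p_*(y)\,dy\le\sigma^2/2$, then

$$\mathrm E\min\{v_n^2/\sigma^2,x^2\}\le\tfrac12+\epsilon\min\{R^2,x^2\}\le\tfrac12+aV(x)\le V(x),$$

which is (B.3). The probability $\bar q=\mathrm P\{|v_n|>\sigma\}$ tends to zero with $a$, uniformly in $R$. Once $\bar q\le(1-q)/2$, the Chebyshev inequality bounds the probability in (B.2) by $4\bar q/((1-q)^2m)$. We fix $a$ so small that (B.2) holds.

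The properties of $p_*$ imply

$$|p^{(\nu)}(y)|\le C^\nu p(y),\qquad p(y+z)\le C(1+|z|)^4p(y), \tag{16}$$

$$p(y+z)\le Cp(y)\ \text{ for }|z|\le|y|/2,\qquad p(y)\ge c\epsilon/R\ \text{ for }|y|\le2R. \tag{17}$$

*Step 2: matching of moments.* Let $w$ be uniform on $[-1,1]$, and let $Z$ have the density $g(z)=(R-|z|)_+/R^2$. For an integer $k\ge R$, put

$$\xi(w)=\sum_{\nu=0}^k(2\nu+1)\,\mathrm E\{\mathsf L_\nu(Z)\}\,\mathsf L_\nu(w).$$

Then $\mathrm E\{\xi(w)w^\nu\}=\mathrm EZ^\nu$ for $0\le\nu\le k$. In particular, $\mathrm E\xi(w)=1$. Since $|\mathsf L_\nu|\le(2R)^\nu$ on $[-R,R]$ and $|\mathsf L_\nu|\le1$ on $[-1,1]$, we have $|\xi|\le\Xi:=(k+1)^2(2R)^k$.

Expand $z\mapsto p'(y-z)$ at zero by the Taylor formula of degree $k$. The polynomial parts cancel in the difference below, and (16) bounds the remainders:

$$\big|\mathrm E\{\xi(w)p'(y-w)\}-\mathrm Ep'(y-Z)\big|\le\frac{C^{k}(\Xi+R^{k+5})}{(k+1)!}\,p(y)\le\Big(\frac{C_2R}{k}\Big)^kp(y).$$

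Here $C_2\ge1$ does not depend on $k$ or $R$. Take $k=\lceil2C_2R\rceil$. The right-hand side is then at most $2^{-k}p(y)\le p(y)/R$.

Integration by parts gives $|\mathrm Ep'(y-Z)|\le R^{-2}\int_{-R}^Rp(y-z)\,dz$. This is always at most $R^{-2}$, and by (17) it is at most $Cp(y)/R$ for $|y|>2R$. Hence

$$|\mathrm E\{\xi(w)p'(y-w)\}|\le R^{-2}\mathbf 1\{|y|\le2R\}+Cp(y)/R. \tag{18}$$

*Step 3: information in one measurement.* Put

$$R=c_0L(N),\qquad c_0=\frac{\gamma-2}{18\gamma C_2},\qquad h=(V(R)/N)^{1/(2\gamma)}.$$

If $N^*$ is large and $N\ge N^*$, then $R\ge1$, $h\le N^{-1/(3\gamma)}$, $h^2\le1/R$, and $\ln\Xi\le3C_2c_0\ln N$. It follows that

$$\Xi^2\le N^{(\gamma-2)/(3\gamma)}\le h^{2-\gamma}. \tag{19}$$

For $|b|\le h^\gamma$, the variable $w+b\xi(w)+v_n$ has the density $p_b(y)=\mathrm Ep(y-w-b\xi(w))$. Since $|w+b\xi(w)|\le2$, inequality (16) gives $p_b\ge cp$.

By (16) and (19), the derivative $\partial p_b(y)/\partial b$ differs from $-\mathrm E\{\xi(w)p'(y-w)\}$ by at most $C|b|\Xi^2p(y)\le Cp(y)/R$. Thus it also obeys a bound of the form (18). Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence and using (17), we find that, for $|b|,|b'|\le h^\gamma$,

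$$\mathrm{KL}(p_b,p_{b'})\le\int\frac{(p_b-p_{b'})^2}{p_{b'}}\,dy\le C(b-b')^2\Big(\frac1{\epsilon R^2}+\frac1{R^2}\Big)\le\frac{C(b-b')^2}{V(R)}. \tag{20}$$

*Step 4: the family of problems.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/4]$ and to zero on $[1,\infty)$. For $\omega\in\{-1,1\}^r$ and a small constant $\kappa\in(0,1)$, put

$$b_\omega(x)=-\kappa h^{\gamma-1}r^{-1/2}(\omega,x)\,\chi(\|x\|^2/h^2),\qquad F_\omega(w,x)=\|x\|^2+w+\xi(w)b_\omega(x).$$

The corresponding functional is $f_\omega(x)=\|x\|^2+b_\omega(x)$.

For a unit vector $e$, the function $(e,z)\chi(\|z\|^2)$ vanishes outside the unit ball. Its derivatives of each fixed order along unit directions are bounded independently of $r$. Its Taylor remainder of degree $\ell$ at distance $\varrho$ is therefore at most $C\min\{\varrho^\ell,\varrho^{\ell+1}\}\le C\varrho^\gamma$. By scaling, the remainder of $b_\omega$ is at most $C\kappa\varrho^\gamma$, and

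$$|b_\omega|\le\kappa h^\gamma,\qquad\|\nabla b_\omega\|\le C\kappa h^{\gamma-1},\qquad\|\nabla^2b_\omega\|\le C\kappa h^{\gamma-2}.$$

By (19), for small $\kappa$ the values, gradients, and Hessians of $b_\omega$ and $\xi(w)b_\omega$ have norms at most one. Hence (A.1), (A.2), and (A.4) hold with $\mu=1$, $A=3$, and $B=6$. Condition (A.3) holds once $C\kappa\le M$. The minimum point is

$$\theta^*_\omega=\frac{\kappa h^{\gamma-1}}{2\sqrt r}\,\omega,$$

since this point lies in the ball $\|x\|<h/2$, where the cutoff equals one.

*Step 5: Assouad's argument.* Fix an algorithm. Let $\mathrm P_\omega$ be the joint law of its random numbers and measurements, and let $\omega^\nu$ be $\omega$ with the $\nu$th sign reversed. After subtraction of the known term $\|x\|^2$, a measurement at $x$ has the density $p_{b_\omega(x)}$. For every $x$,

$$\sum_{\nu=1}^r\big(b_\omega(x)-b_{\omega^\nu}(x)\big)^2\le4\kappa^2h^{2\gamma}/r .$$

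For small $\kappa$, the chain rule and (20) give

$$\frac1r\sum_{\nu=1}^r\mathrm{KL}(\mathrm P_\omega,\mathrm P_{\omega^\nu})\le\frac{C\kappa^2nh^{2\gamma}}{r^2V(R)}=C\kappa^2\le\frac12 .$$

By the Pinsker and Jensen inequalities, the total variation distance between $\mathrm P_\omega$ and $\mathrm P_{\omega^\nu}$, averaged over $\omega$ and $\nu$, is at most $1/2$. The average probability that the $\nu$th coordinate of $\widehat\theta_n$ has the wrong sign is therefore at least $1/4$. Each wrong sign adds at least $\kappa^2h^{2\gamma-2}/(4r)$ to the squared error. Hence

$$\max_\omega\mathrm E_\omega\|\widehat\theta_n-\theta^*_\omega\|^2\ge\frac{\kappa^2}{16}\Big(\frac{V(R)}N\Big)^{\frac{\gamma-1}\gamma}.$$

Since $V(R)\ge c_0^2V(L(N))$, this proves (8).

Finally, let $V\equiv1$ and $\gamma\ge2$. Take $R=1$, $\xi\equiv1$, $\Xi=1$, and $h=N^{-1/(2\gamma)}$. Then $\Xi^2\le h^{2-\gamma}$, and (20) follows directly from (16). Steps 4 and 5 apply as before, except that for $\gamma=2$ condition (A.3) follows from (A.2). Each realization now differs from $f_\omega$ by a constant and therefore satisfies (A.3). ∎
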